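# The Optimal Error Constant of the Global Active Subspace Method for Uniform Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error analysis of the global active subspace method bounds the mean squared error by $2R^2$ times the sum of the mean squared divided differences along the discarded directions, where $R$ is the radius of the input domain. We find the asymptotically optimal constant in this bound when the inputs are uniform on a bounded convex set and the second point of each divided difference is uniform on the chord through the first. If $m$ directions are discarded, the bound holds for every square-integrable function with $2$ replaced by $(12/\pi^4+o(1))\log m$. A tilted cylinder shows that neither the logarithm nor the number $12/\pi^4$ can be improved. The same asymptotic constant is attained by polynomials on a cube, along the eigenvectors that the method itself selects. In this setting, therefore, no dimension-free multiple of $R^2$ is valid.

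## 1. Introduction

The active subspace (AS) method of Constantine et al. [7] approximates a function by averaging it over the directions in which its gradient is small. For uniform inputs on a convex set of radius $R$, the inequality of Payne and Weinberger [15] bounds the error by $(4/\pi^2)R^2$ times the sum of the mean squared derivatives in those directions. The global active subspace (GAS) method of Yue and Ökten [17] replaces derivatives by divided differences between random points. Their Theorem 3.2 states the corresponding bound with the constant $2R^2$.

The proof of that theorem uses the fact that the upper Sobol' indices sum to at least one. This is true for independent variables, but the proof applies it to rotated coordinates, which are in general dependent. A later revision of [17] restricts the theory to Gaussian inputs, where independence survives rotation. This leaves open the case of uniform inputs, which two of the four numerical examples in [17] use.

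In this paper we determine the optimal constant for uniform inputs on convex sets, with divided differences taken along chords. It is
$$\Big(\frac{12}{\pi^4}+o(1)\Big)R^2\log m$$
as the number $m$ of discarded directions tends to infinity. The upper bound needs no smoothness of the function and no roundness of the set. For the GAS method on $(0,1)^d$, the best constant valid for all functions and all subspace dimensions is $(3/\pi^4+o(1))\,d\log d$, whereas $2R^2=d/2$.

The closest inequalities we know concern coordinate hit-and-run, whose Dirichlet form uses the same chords without dividing by the step; see Narayanan et al. [14] and Kook and Vempala [12]. Undivided differences cannot give our bound: even after normalization by the chord length, they lose a factor of order at least $\sqrt m$ (Remark 4.2). Poincaré inequalities for singular kernels supported on the coordinate axes were proved by Wang [16] on $\mathbb R^d$ and by Chaker and Kassmann [6] on rectangles. Our duality argument follows the use of Bochner's formula by Klartag [10] and Barthe and Klartag [2]. The divergence equation also appears in the analysis of [12].

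Section 2 gives the definitions and the published results that we use. Section 3 proves the upper bound, Section 4 constructs the matching examples, and Section 5 discusses the scope of the results.

## 2. The Global Active Subspace Method with Uniform Inputs

### 2.1. Definitions

Let $z$ have independent components and let $v$ be an independent copy of $z$. The GAS matrix of $f$ is
$$C(f)=\mathrm E[(Df)(Df)^T],\qquad D_if=\frac{f(v_{\{i\}}{:}z_{-\{i\}})-f(z)}{v_i-z_i},$$
where $(v_{\{i\}}{:}z_{-\{i\}})$ is $z$ with its $i$th component replaced by $v_i$. Let $\lambda_1\ge\dots\ge\lambda_d$ be its eigenvalues, with orthonormal eigenvectors $u_1,\dots,u_d$. Put $U_1=[u_1,\dots,u_{d_1}]$ and $U_2=[u_{d_1+1},\dots,u_d]$. The reduced model is $F_{gas}=\mathrm E[f\mid U_1^Tz]$.

From now on $z$ is uniform on a bounded open convex set $\Omega$, and $R$ is half the diameter of $\Omega$. Given $z$ and a unit vector $u$, let $z'$ be uniform on the chord $\Omega\cap(z+\mathbb Ru)$. Define
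$$\Gamma(f,u)=\mathrm E\left[\frac{(f(z')-f(z))^2}{|z'-z|^2}\right].$$
When $\Omega$ is a box, Theorem 3.2 of [17], with no truncation of the domain, reads
$$\mathrm E[(f-F_{gas})^2]\le 2R^2\sum_{i>d_1}\Gamma(f,u_i).\tag{2.1}$$
The sum on the right is written there as $\lambda_{d_1+1}+\dots+\lambda_d+C_{U_2}$.

**Remark 2.1.** The law of the second point in a rotated direction is made explicit in [17] only for Gaussian inputs. We use the conditional law given the other rotated coordinates. This agrees with [17] for Gaussian inputs and along the axes of a box, and it evaluates $f$ only inside $\Omega$. All our statements about (2.1) refer to this convention.

Let $K_m$ be the smallest number such that
$$\operatorname{Var}f\le K_mR^2\sum_{i=1}^m\Gamma(f,e_i)\tag{2.2}$$
for every bounded open convex $\Omega\subset\mathbb R^m$ and every $f\in L^2(\Omega)$.

The letter $c$ denotes positive absolute constants, which may change from line to line. For a function $h$ on an interval $I$, put
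$$[h]_I^2=\iint_{I\times I}\Big(\frac{h(x)-h(y)}{x-y}\Big)^2dx\,dy .$$
This quantity is invariant under affine changes of variable. The variances of $h$ and of $|h|$ on any subinterval of $I$ are at most $[h]_I^2/2$.

### 2.2. Known Inequalities

Let $\nu$ be a probability measure with a positive log-concave density on an open convex set of diameter at most one. Then
$$\operatorname{Var}_\nu g\le\pi^{-2}\int|\nabla g|^2d\nu;\tag{2.3}$$
see [15], Bebendorf [3], and, for weights, Ferone et al. [8]. The logarithmic Sobolev inequality $\operatorname{Ent}_\nu(g^2)\le c\int|\nabla g|^2d\nu$ also holds. It follows from the Bakry–Émery criterion [1] applied to $e^{-|x-x_0|^2}\nu$, with $x_0$ in the set, and the Holley–Stroock perturbation lemma [9]. Both inequalities extend by exhaustion to $g\in H^1_{loc}\cap L^2(\nu)$.

In the entropy inequality $\int g^2\phi\,d\nu\le\operatorname{Ent}_\nu(g^2)+\int g^2d\nu\,\log\int e^\phi d\nu$, take $\phi=\log(1+1/\nu(A))1_A$. This gives
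$$\int_Ag^2d\nu\le\frac{c}{\log(1+1/\nu(A))}\int(g^2+|\nabla g|^2)\,d\nu.\tag{2.4}$$

Next, let $\rho$ be smooth, positive and log-concave on the closure of a smooth bounded convex domain. Suppose $\varphi$ is smooth and solves $-\operatorname{div}(\rho\nabla\varphi)=\rho h$ with zero Neumann data. The weighted Reilly formula (Kolesnikov and Milman [11]) gives
$$\int|\nabla^2\varphi|^2\rho\le\int h^2\rho,\tag{2.5}$$
where the norm of the Hessian is the Frobenius norm.

Finally, let $\ell$ be a positive concave function with mean $\bar\ell$ on a bounded open convex subset of $\mathbb R^{m-1}$. Berwald's inequality [4] gives
$$\operatorname{mean}(\ell^2)\le2\bar\ell^{\,2},\qquad\sup\ell\le m\bar\ell.\tag{2.6}$$

## 3. Error Analysis

We write a test function as a weighted divergence and estimate each term of the divergence on chords. There are three steps.

- Lemmas 3.1 and 3.2 bound the cost of cutting off a function at the ends of one chord. This is the source of the logarithm.
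- Lemmas 3.3–3.5 give the order $\log m$ and show that sets of small probability do not affect the leading constant.
- Theorem 3.6 adapts the cutoff to the typical chords in each direction, which gives the sharp constant.

### 3.1. Estimates on One Chord

**Lemma 3.1.** *Let $h\in L^2(0,1)$ have mean zero and $[h]=[h]_{(0,1)}<\infty$. For $0<x\le1/2$,*
$$A(x):=\frac1x\int_0^x|h|\le\Big(\frac{3}{2\pi^2}\log\frac1x\Big)^{1/2}[h]_{(0,1/2)}+c[h].$$

*Proof.* Put $H(a)=|h(e^{-a}/2)|$ and $k(r)=(2\sinh(r/2))^{-2}$. A change of variables and the expansion $k(r)=\sum_{n\ge1} ne^{-nr}$ give
$$2\int_0^\infty k(r)\int_0^\infty(H(a+r)-H(a))^2da\,dr\le[h]^2_{(0,1/2)},\qquad\int_0^\infty r^2k(r)\,dr=\frac{\pi^2}3.\tag{3.1}$$
Thus $j(a)=3\pi^{-2}\int_a^\infty rk(r)\,dr$ is a probability density on $(0,\infty)$. For $x=e^{-T}/2$, define
$$\bar H(T)=\int_0^\infty H(T+a)j(a)\,da=\int_0^1|h(xu)|\,\frac{j(\log(1/u))}{u}\,du .$$
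The density $j(\log(1/u))/u$ has only logarithmic singularities at $0$ and $1$, so it is square-integrable. The variance of $|h|$ on $(0,x)$ is at most $[h]^2/2$, and therefore $|\bar H(T)-A(x)|\le c[h]$.

By Fubini's theorem, the Cauchy–Schwarz inequality and (3.1),
$$\bar H(T)-\bar H(0)=\frac3{\pi^2}\int_0^\infty rk(r)\int_0^T(H(a+r)-H(a))\,da\,dr\le\Big(\frac{3T}{2\pi^2}\Big)^{1/2}[h]_{(0,1/2)}.$$
Since $T\le\log(1/x)$ and $A(1/2)\le\sqrt2\|h\|_2\le[h]$, the lemma follows. ∎

**Lemma 3.2.** *Let $I$ be an open interval of length $\ell$, and let $\langle\cdot\rangle$ denote the mean over $I$. Let $\psi:I\to(0,1]$ be concave, tend to zero at both ends, and satisfy $|\psi'|\le N/\ell$ with $N\ge2$. Let $V\in H^1_{loc}(I)$, and suppose that*
$$p=\langle V^2\psi^2\rangle^{1/2},\qquad q=\ell\,\langle V'^2\psi^2\rangle^{1/2}$$
*are finite. If $h\in L^2(I)$ and $[h]_I<\infty$, then $|\langle h\,(V\psi^2)'\rangle|\le B\,[h]_I/\ell$, where $B$ may be either of*
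$$B=c\big(q^2+(p^2+pq)\log N\big)^{1/2},\tag{3.2}$$
$$B=\langle\psi^2\rangle^{-1/2}\big(\pi^{-1}\sqrt{3\log N}+c\big)(p+7q).\tag{3.3}$$

*Proof.* Rescale to $I=(0,1)$. For $x\le1/2$, concavity gives $\psi\ge\psi(x)/4$ on $(x,3/4)$ and $\psi\ge\psi(x)/2$ on $(x,1/2)$. We also have
$$V(x)^2\le\int_x^{3/4}(4V^2+2|VV'|),\qquad |V(x)-V(1/2)|\le\int_x^{1/2}|V'|.$$
These bounds and their reflections about $1/2$ imply
$$\sup\,(V\psi)^2\le64(p^2+pq),\qquad\sup|(V-V(1/2))\psi|\le2q.\tag{3.4}$$
In particular $V\psi^2$ vanishes at both ends, so we may assume that $h$ has mean zero.

We claim that for $g=1$ and for $g=2\psi$,
$$\int_0^1|h|\,g\,|\psi'|\le\Lambda[h],\qquad\Lambda=\pi^{-1}\sqrt{3\log N}+c.\tag{3.5}$$
On $(0,1/2)$ the negative part of $\psi'$ is at most $2$, so it contributes at most $c[h]$. The positive part is nonincreasing. On $(0,1/2)$ it therefore equals $\int_0^N1_{(0,x_\tau)}\,d\tau$ for suitable $x_\tau\le1/2$. Since $\psi\le1$,
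$$\int_0^Nx_\tau\,d\tau\le1,\qquad\int_0^N\!\!\int_0^{x_\tau}g\;d\tau\le1 .$$
For $0<x\le1/2$ we have
$$\int_0^x|h|g\le A(x)\int_0^xg+2x[h],\qquad\sqrt{\log(1/x)}\le\sqrt{\log N}+\frac1{Nx}.$$
Apply Lemma 3.1, set $x=x_\tau$, and integrate in $\tau$, using $\int_0^xg\le2x$ for the term $1/(Nx)$. The result is
$$\int_0^{1/2}|h|\,g\,|\psi'|\le\Big(\frac{3\log N}{2\pi^2}\Big)^{1/2}[h]_{(0,1/2)}+c[h].$$
Adding the reflected bound proves (3.5), because $[h]_{(0,1/2)}+[h]_{(1/2,1)}\le\sqrt2\,[h]$.

For any constant $a$, write $(V\psi^2)'=V'\psi^2+2a\psi\psi'+2(V-a)\psi\psi'$. By (3.5),
$$\Big|\int_0^1h\,(V\psi^2)'\Big|\le[h]\big(q+\Lambda|a|+2\Lambda\sup|(V-a)\psi|\big).$$
Taking $a=0$ and using (3.4) gives (3.2). Taking $a=V(1/2)$ gives (3.3), since then $|a|\langle\psi^2\rangle^{1/2}\le p+2q$ and we may assume $\Lambda\ge1$. ∎

### 3.2. Estimates on a Convex Set

Until the end of the proof of Theorem 3.6, $\Omega\subset\mathbb R^m$ has diameter one and $f\in L^2(\Omega)$ satisfies
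$$\Gamma:=\sum_{i=1}^m\Gamma(f,e_i)<\infty.$$
We write $\|g\|^2=\mathrm E[g^2]$. Let $I_i$ be the chord through $z$ in direction $e_i$ and let $\ell_i$ be its length. Then $\Gamma(f,e_i)=\mathrm E\big[[f]_{I_i}^2/\ell_i^2\big]$.

Given widths $\delta_1,\dots,\delta_m>0$, define the cutoff
$$\psi(x)=\min\Big\{1,\ \inf_{y\notin\Omega}\sum_{i=1}^m\frac{|x_i-y_i|}{\delta_i}\Big\}.\tag{3.6}$$
It is positive and concave on $\Omega$, vanishes on the boundary, and satisfies $|\partial_i\psi|\le1/\delta_i$. By convexity, $\psi(x)=1$ whenever all the points $x\pm\delta_ie_i$ lie in $\overline\Omega$.

**Lemma 3.3.** *Suppose $\mathrm E[\psi^2]\ge1/2$. Let $h\in L^2(\Omega)$ satisfy $\mathrm E[h\psi^2]=0$ and $\|h\psi\|\le1$. There is a vector field $V\in H^1_{loc}(\Omega)$ with*
$$-\operatorname{div}(\psi^2V)=h\psi^2,\qquad\mathrm E[|V|^2\psi^2]\le\pi^{-2},\qquad\mathrm E[|\nabla V|^2\psi^2]\le1 .$$
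*If $\mathrm E[|h|\psi^2]\le\epsilon\le1$, then also $\mathrm E[|V|^2\psi^2]\le c/\log(2/\epsilon)$.*

*Proof.* Exhaust $\Omega$ by smooth convex domains $\Omega_n\Subset\Omega$. Mollifying $\log\psi^2$ gives smooth log-concave weights $\rho_n$ with $\sup_{\Omega_n}|\rho_n/\psi^2-1|\to0$. Choose smooth $h_n$ with $\int_{\Omega_n}h_n\rho_n=0$ and $h_n1_{\Omega_n}\to h$ in $L^2(\psi^2dx)$.

Let $\varphi_n$ solve the Neumann problem $-\operatorname{div}(\rho_n\nabla\varphi_n)=\rho_nh_n$ on $\Omega_n$, with $\int\varphi_n\rho_n=0$. By (2.3) and (2.5),
$$\int|\nabla\varphi_n|^2\rho_n=\int h_n\varphi_n\rho_n\le\pi^{-2}\int h_n^2\rho_n,\qquad\int|\nabla^2\varphi_n|^2\rho_n\le\int h_n^2\rho_n .$$
Extend $\varphi_n$ by zero. A subsequence converges weakly to some $\varphi$, both in $L^2(\psi^2dx)$ and in $H^2$ of every relatively compact subdomain. The field $V=\nabla\varphi$ solves the equation and satisfies the first two bounds by lower semicontinuity. The limit also satisfies
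$$\mathrm E[\varphi\psi^2]=0,\qquad \mathrm E[|V|^2\psi^2]\le\mathrm E[h\varphi\psi^2].$$

For the last assertion, let $\nu$ be the probability measure proportional to $\psi^2dx$ and let $A=\{|h|>\sqrt\epsilon\}$. Then $\nu(A)\le2\sqrt\epsilon$. By (2.3) and (2.4),
$$\mathrm E[h\varphi\psi^2]\le\sqrt\epsilon\,\|\varphi\psi\|+\|\varphi\psi1_A\|\le\frac{c\;\mathrm E[|V|^2\psi^2]^{1/2}}{\sqrt{\log(2/\epsilon)}},$$
which completes the proof. ∎

Each $\partial_i(\psi^2V_i)$ is square-integrable, so $\mathrm E[fh\psi^2]=-\sum_i\mathrm E[f\,\partial_i(\psi^2V_i)]$. Apply Lemma 3.2 to $f$ and $V_i$ on almost every chord $I_i$, and call the resulting quantities $p_i,q_i,B_i$. The Cauchy–Schwarz inequality gives
$$\big(\mathrm E[fh\psi^2]\big)^2\le\Gamma\sum_i\mathrm E[B_i^2].\tag{3.7}$$
Lemma 3.3 gives
$$\sum_i\mathrm E[p_i^2]\le\pi^{-2},\qquad\sum_i\mathrm E[q_i^2/\ell_i^2]\le1.\tag{3.8}$$
Suppose that each $A_i$ is a union of chords in direction $e_i$ on which $\ell_i/\delta_i\le N$. Using (3.2) on these chords, together with (3.8) and $\ell_i\le1$, we obtain
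$$\sum_i\mathrm E[B_i^21_{A_i}]\le c+c\log N\,\Big(\sum_i\mathrm E[V_i^2\psi^21_{A_i}]\Big)^{1/2}.\tag{3.9}$$

The cutoff suppresses the values of $f$ near the boundary. We recover them by averaging over homotheties, in the manner of Bogovskiĭ [5]. Let $L_i$ be the length of a longest chord of $\overline\Omega$ in direction $e_i$. Let $\psi_0$ be the cutoff (3.6) with $\delta_i=L_i/(8m^2)$.

**Lemma 3.4.** *We have $\Pr(\psi_0=1)\ge1/2$. There is a positive linear operator $P$ on $L^2(\Omega)$, with $P1=1$ and norm at most $\sqrt2$, such that $Pf$ depends only on the values of $f$ on $\{\psi_0=1\}$ and*
$$\|f-Pf\|^2\le c\,\Gamma .$$

*Proof.* The Minkowski average of $m$ longest chords, one in each direction, is a box contained in $\overline\Omega$. Translate so that this box is $\prod_i[-b_i,b_i]$, where $b_i=L_i/(2m)$.

Fix a smooth probability density $\omega$ supported in $[-1/2,1/2]$. Let $\xi$ have independent components with densities $\omega_i(s)=\omega(s/b_i)/b_i$, and put
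$$P_tf(y)=\mathrm E_\xi\,f((1-t)y+t\xi),\qquad0<t\le t_0=\frac1{2m}.$$
Since $(1-t)^m\ge1/2$, these operators have norm at most $\sqrt2$. By density of continuous functions, $P_tf\to f$ as $t\to0$.

Set $P=P_{t_0}$. A point $(1-t_0)y+t_0\xi$ remains in $\overline\Omega$ when shifted by $\pm(t_0b_i/2)e_i=\pm\delta_ie_i$. Hence $\psi_0=1$ at every such point, and in particular on $(1-t_0)\Omega$. This proves everything except the last inequality.

For smooth $f$, differentiation in $t$ and integration by parts in $\xi_i$ give
$$\partial_tP_tf(y)=-\frac1t\sum_i\mathrm E_\xi\int f\big((1-t)y+t(s{:}\xi_{-i})\big)\,k_i(s)\,ds,\qquad k_i(s)=\frac d{ds}\big[(s-y_i)\omega_i(s)\big].$$
Here $(s{:}\xi_{-i})$ is $\xi$ with its $i$th component replaced by $s$. The formula extends to $f\in L^2$ by approximation.

The kernel $k_i$ has integral zero, is supported in $[-b_i/2,b_i/2]$, and is bounded by $c(|y_i|+b_i)/b_i^2$. Let $s,s'$ be independent and uniform on this interval. Let $\Delta_i$ be the divided difference of $f$ between the two corresponding points, whose distance is at most $tb_i$. Subtracting the value at $s'$ inside the integral gives
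$$|\partial_tP_tf(y)|^2\le c\Big(\sum_i(|y_i|+b_i)\,\mathrm E_{\xi,s,s'}|\Delta_i|\Big)^2\le c\sum_i\mathrm E_{\xi,s,s'}[\Delta_i^2],$$
since $|y|\le1$ and $\sum b_i^2\le1$.

Now average over $y\in\Omega$. The substitution $x=(1-t)y+t(s{:}\xi_{-i})$ costs a factor of at most $2$, and $r=t(s'-s)$ has density at most $1/(tb_i)$. Therefore
$$\mathrm E[\Delta_i^2]\le\frac{2}{tb_i|\Omega|}\iint_{x,\,x+re_i\in\Omega}\frac{(f(x+re_i)-f(x))^2}{r^2}\,dr\,dx\le\frac{2L_i}{tb_i}\Gamma(f,e_i)=\frac{4m}t\Gamma(f,e_i).$$
It follows that $\|f-Pf\|\le c\int_0^{t_0}(m\Gamma/t)^{1/2}dt\le c\sqrt\Gamma$. ∎

**Lemma 3.5.** *If $\mathrm E[f\psi_0^2]=0$ and $\Pr(A)\le\epsilon\le1$, then*
$$\mathrm E[f^21_A]\le c\Big(1+\frac{\log(2m)}{\sqrt{\log(2/\epsilon)}}\Big)\Gamma .$$

*Proof.* Assume $f1_A\ne0$ and let $g=f1_A/\|f1_A\|$, so that $\mathrm E|g|\le\sqrt\epsilon$. By Lemma 3.4, the function $P^*g$ vanishes outside $\{\psi_0=1\}$, and it satisfies $\|P^*g\|\le\sqrt2$ and $\mathrm E|P^*g|\le\sqrt\epsilon$.

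Put $h=(P^*g-a)/2$, with $a$ chosen so that $\mathrm E[h\psi_0^2]=0$. Then $\|h\psi_0\|\le1$, $\mathrm E[|h|\psi_0^2]\le\sqrt\epsilon$, and
$$\|f1_A\|=\mathrm E[(f-Pf)g]+2\,\mathrm E[fh\psi_0^2].$$
The first term is at most $c\sqrt\Gamma$. For the second, use (3.7), then (3.9) with $A_i=\Omega$ and $N=8m^2$, and then the last assertion of Lemma 3.3. ∎

### 3.3. The Error Bound

**Theorem 3.6.** *For all $m\ge1$ we have $K_m\le c\log(2m)$. As $m\to\infty$,*
$$K_m\le\Big(\frac{12}{\pi^4}+o(1)\Big)\log m .$$

*Proof.* Subtract a constant so that $\mathrm E[f\psi_0^2]=0$. Lemma 3.5 with $A=\Omega$ gives $\|f\|^2\le c\log(2m)\Gamma$, which is the first assertion.

Now let $m$ be large and put $\epsilon=1/\log m$. All error terms below are uniform in $\Omega$ and $f$. Let $\bar\ell_i$ be the mean of $\ell_i$ over the projection of $\Omega$ onto $e_i^\perp$. By Fubini's theorem and (2.6),
$$\mathrm E[1/\ell_i]=1/\bar\ell_i,\qquad\bar\ell_i\le\mathrm E[\ell_i]\le2\bar\ell_i,\qquad\ell_i\le m\bar\ell_i .$$
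The variance of $z_i$ on its chord is $\ell_i^2/12$, so $\sum_i\bar\ell_i^{\,2}\le12\sum_i\operatorname{Var}z_i\le6$.

Let $\psi$ be the cutoff (3.6) with
$$\delta_i=\epsilon^2\bar\ell_i\big(m^{-1}+\bar\ell_i^{\,2}\big).$$
If $\psi(z)<1$, then for some $i$ the point $z$ is within $\delta_i$ of an end of $I_i$. Hence
$$\Pr(\psi<1)\le\sum_i2\delta_i/\bar\ell_i\le14\epsilon^2 .$$
Take any $h$ as in Lemma 3.3. We estimate the sum in (3.7) over three classes of chords.

*Exceptional chords.* These are the chords with $\langle\psi^2\rangle<1-\epsilon$ or $\ell_i>\bar\ell_i/\epsilon$. By Markov's inequality, their union $A_i$ in direction $e_i$ has probability at most $16\epsilon$. Applying (2.4) to each $V_i$ and summing gives
$$\sum_i\mathrm E[V_i^2\psi^21_{A_i}]\le \frac{c}{\log(1/\epsilon)}.$$
Every chord satisfies $\ell_i/\delta_i\le m^2/\epsilon^2$. By (3.9), this class contributes $o(\log m)$.

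*Other chords with $\ell_i>\epsilon$.* Here $\bar\ell_i>\epsilon^2$, so $\ell_i/\delta_i\le\epsilon^{-3}\bar\ell_i^{\,-2}\le\epsilon^{-7}$. By (3.9), this class contributes $O(\log\log m)$.

*Remaining chords.* Here $\ell_i\le\epsilon$, $\langle\psi^2\rangle\ge1-\epsilon$, and $\ell_i/\delta_i\le m/\epsilon^3$. By (3.3), (3.8) and Minkowski's inequality, this class contributes at most
$$\frac1{1-\epsilon}\Big(\frac{\sqrt{3\log(m/\epsilon^3)}}\pi+c\Big)^2\Big(\frac1\pi+7\epsilon\Big)^2=\Big(\frac3{\pi^4}+o(1)\Big)\log m .$$

Let $a=\mathrm E[f\psi^2]/\mathrm E[\psi^2]$. Taking $h$ proportional to $f-a$ in (3.7) yields
$$\|(f-a)\psi\|^2\le\Big(\frac3{\pi^4}+o(1)\Big)\Gamma\log m .$$
With $A=\{\psi<1\}$, we have
$$\operatorname{Var}f\le\|(f-a)\psi\|^2+2\,\mathrm E[f^21_A]+2a^2\Pr(A).$$
The last two terms are $o(\log m)\Gamma$, by Lemma 3.5 and the bound $a^2\le2\|f\|^2$. Since $R=1/2$ and (2.2) is scale invariant, the theorem follows. ∎

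**Theorem 3.7.** *Let $z$ be uniform on a bounded open convex set $\Omega\subset\mathbb R^d$ of radius $R$. For every $f\in L^2(\Omega)$, every orthonormal basis $u_1,\dots,u_d$ and every $d_1<d$,*
$$\mathrm E\big[(f-\mathrm E[f\mid U_1^Tz])^2\big]\le K_{d-d_1}R^2\sum_{i>d_1}\Gamma(f,u_i).$$

*Proof.* Given $U_1^Tz$, the point $z$ is uniform on a convex slice of dimension $d-d_1$ and radius at most $R$. For $i>d_1$, the chords of this slice in direction $u_i$ are chords of $\Omega$. Apply (2.2) on each slice and average. ∎

## 4. Examples

The first example shows that Theorem 3.6 is sharp. The second realizes the first as a slice of a cube, with directions chosen by the GAS matrix.

### 4.1. Example 1: A Tilted Cylinder

Let $m=n+1$ be large, and put $\alpha=1/\log n$ and $\vartheta=\sqrt{(1-\alpha^2)/n}$. For $w=(w_0,\dots,w_n)$, define
$$s=\frac{w_0}\alpha,\qquad y_j=\alpha w_j-\vartheta w_0\quad(1\le j\le n),\qquad t=s+\frac\vartheta\alpha\sum_{j=1}^ny_j .$$
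Let $\bar y$ be the mean of the $y_j$. Expanding the squares gives
$$|w|^2=t^2+|y|^2+(\alpha^{-2}-1)\,|y-\bar y\mathbf 1|^2.\tag{4.1}$$
For $L\ge(n\log^3n)^{1/2}$, consider the cylinder
$$S=\{w:\ |t|<L,\ \ |y_j|<1\text{ for all }j\}.$$
Under the uniform distribution on $S$, the variables $t/L,y_1,\dots,y_n$ are independent and uniform on $(-1,1)$. By (4.1), the radius of $S$ is $(1+o(1))L$. Also $|t-s|\le\sqrt n/\alpha=o(L)$ on $S$.

**Theorem 4.1.** *There is a smooth function $F$ on $\mathbb R^m$, nonconstant on $S$, such that on $S$*
$$\operatorname{Var}F\ge\Big(\frac{12}{\pi^4}-o(1)\Big)L^2\log n\sum_{i=0}^n\Gamma(F,e_i).$$
*Consequently $K_m=(12/\pi^4+o(1))\log m$.*

*Proof.* We use a logarithmic boundary layer of the kind familiar from Moser [13]. Let $\sigma=(\log n)^4/n$ and $\gamma=\log(1+2/\sigma)\sim\log n$. Put
$$\beta(y)=\frac1\gamma\log\frac{1+\sigma+y}{1+\sigma-y}\qquad(|y|\le1),$$
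and extend $\beta$ smoothly to $\mathbb R$. For the uniform distribution on $(-1,1)$,
$$|\beta|\le1,\qquad\mathrm E[\beta]=0,\qquad\mathrm E[\beta']=1,\qquad\mathrm E[\beta'^2]\le c/\sigma .$$

Passing to logarithmic coordinates as in (3.1) gives $[\log(1+\sigma\pm y)]^2_{(-1,1)}\le2\pi^2\gamma/3$. The logarithmic mean dominates the geometric mean, so the divided differences of these two functions are at most $((1\pm y)(1\pm y'))^{-1/2}$ in absolute value. The product of these two bounds has integral $\pi^2$. Hence
$$\tfrac14[\beta]^2_{(-1,1)}\le\frac{4\pi^2\gamma/3+2\pi^2}{4\gamma^2}=(1+o(1))\frac{\pi^2}{3\log n}.\tag{4.2}$$

Fix a nonconstant smooth function $g$ on $\mathbb R$ whose derivative has compact support in $(-1,1)$. Define
$$F=L\,g(s/L)+\frac{g'(s/L)}{\alpha\vartheta n}\sum_{j=1}^n\beta(y_j).$$
On $S$ we have $F/L=g(t/L)+o(1)$ uniformly. Thus $\operatorname{Var}F=(1+o(1))L^2\operatorname{Var}g$, where moments of $g$ and $g'$ refer to the uniform distribution on $(-1,1)$.

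For large $n$, the set $\{s/L\in\operatorname{supp}g',\ y\in(-1,1)^n\}$ lies in $S$, and $\nabla F$ vanishes on the rest of $S$. The map $(s,y)\mapsto(t,y)$ has Jacobian one. Integrals over this set can therefore be computed as if $s/L,y_1,\dots,y_n$ were independent and uniform on $(-1,1)$.

For $j\ge1$, a move along $e_j$ changes $y_j$ at rate $\alpha$ and fixes $s$ and the other $y_k$. By (4.2),
$$\sum_{j=1}^n\Gamma(F,e_j)=\frac{\mathrm E[g'^2]}{1-\alpha^2}\cdot\frac{[\beta]^2_{(-1,1)}}4\le(1+o(1))\frac{\pi^2\,\mathrm E[g'^2]}{3\log n}.$$

In direction $e_0$, the boundary layers cancel the slope of the first term of $F$:
$$\partial_0F=\frac{g'(s/L)}\alpha\Big(1-\frac1n\sum_j\beta'(y_j)\Big)+\frac{g''(s/L)}{\alpha^2L\vartheta n}\sum_j\beta(y_j).$$
For a smooth $h$ on $[0,1]$, the Cauchy–Schwarz inequality gives
$$[h]^2\le2\int_0^1h'(r)^2\int_0^r\!\!\int_r^1\frac{dy\,dx}{y-x}\,dr\le2\log2\int_0^1h'^2 .$$
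Applying this on each chord and using independence, we get
$$\Gamma(F,e_0)\le2\,\mathrm E[(\partial_0F)^2]=O\Big(\frac{\mathrm E[\beta'^2]}{\alpha^2n}+\frac1{\alpha^4L^2}\Big)=O(\log^{-2}n),\tag{4.3}$$
with constants depending on $g$. Therefore
$$\operatorname{Var}F\ge(1-o(1))\frac{3}{\pi^2}\,\frac{\operatorname{Var}g}{\mathrm E[g'^2]}\,L^2\log n\sum_{i=0}^n\Gamma(F,e_i).$$
Admissible functions $g$ approximate $\sin(\pi x/2)$ in $H^1(-1,1)$, so $\operatorname{Var}g/\mathrm E[g'^2]$ can be taken arbitrarily close to $4/\pi^2$. Letting $g$ vary sufficiently slowly with $n$ proves the first assertion. The second follows from the first and Theorem 3.6. ∎

**Remark 4.2.** Division by the actual step is essential in Theorem 3.6. Suppose that $|z'-z|$ in the definition of $\Gamma$ is replaced by the chord length. In the construction above, take $\alpha=1/2$ and $\beta(y)=y^k$, with $k$ odd and $k\sim\sqrt n$. The directions $j\ge1$ then contribute $O(\mathrm E[\beta^2])=O(1/k)$ in total. The computation in (4.3) shows that direction $e_0$ contributes $O(k/n)$. The analogue of $K_m$ is therefore at least $c\sqrt m$ for large $m$.

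### 4.2. Example 2: Independent Inputs on a Cube

Adding a function of the active variables changes the GAS matrix, but it changes neither the variance nor the divided differences within a slice. We use this freedom to prescribe the eigenvectors.

**Lemma 4.3.** *Let $W$ be an $n_0\times m$ matrix with orthonormal columns, and let $S=\{w:Ww\in(-1,1)^{n_0}\}$. Let $F\in C^\infty(\mathbb R^m)$ and $\kappa>0$ satisfy $\operatorname{Var}F>\kappa\sum_i\Gamma(F,e_i)$ on $S$. Put $d=n_0+m+1$ and $d_1=d-m$. Then there is a polynomial $f$ such that, for uniform inputs on $\Omega=(-1,1)^d$, the $m$ smallest eigenvalues of $C(f)$ are simple and*
$$\mathrm E[(f-F_{gas})^2]>\kappa\sum_{i>d_1}\Gamma(f,u_i).$$

*Proof.* Let $Y$ be a $d\times m$ matrix with orthonormal columns. Let $\mathcal V(f,Y)$ be the expected variance of $f$ on the slice $\Omega\cap(z+\operatorname{range}Y)$, and let $\mathcal G(f,Y)=\sum_i\Gamma(f,Ye_i)$. Both are nonnegative quadratic forms in $f$. Both are at most $\sup_\Omega|Y^T\nabla f|^2$ times a constant depending on $d$.

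For smooth $f$ they are continuous in $Y$. This follows from dominated convergence, since slices and chords through an interior point vary continuously. Call $(f,Y)$ *good* if $\mathcal V(f,Y)>\kappa\,\mathcal G(f,Y)$.

*Step 1: choosing the basis within the slices.* Write $z=(x,x',b)\in\mathbb R^{n_0}\times\mathbb R^m\times\mathbb R$. For small $\eta>0$, let
$$Yw=\big(\sqrt{1-\eta^2}\,Ww,\ \eta w,\ 0\big),\qquad\mathcal Y=\operatorname{range}Y.$$
Since $S$ is bounded, the slice through the origin is $(1-\eta^2)^{-1/2}S$ in the coordinates $w$. The quadratic
$$f_1=\sum_{k=1}^mk\Big(x_k'-\frac{\eta}{\sqrt{1-\eta^2}}(W^Tx)_k\Big)^2$$
is constant along $\mathcal Y$. Its divided differences are $D_jf_1=\partial_jf_1+\frac12(\partial_j^2f_1)(v_j-z_j)$. The variables $v_j-z_j$ are independent, with mean zero and variance $2/3$. Also $\frac12\partial^2_{x_k'}f_1=k$ and $\partial^2_{x_j}f_1=O(\eta^2)$. Hence
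$$Y^TC(f_1)Y=\tfrac23\eta^2\operatorname{diag}(1,4,\dots,m^2)+O(\eta^4).$$
For small $\eta$, this matrix has distinct eigenvalues and an orthogonal eigenvector matrix $Q$ that tends to the identity as $\eta\to0$. Fix $\eta$ so small that $\operatorname{Var}F>\kappa\sum_i\Gamma(F,Qe_i)$ holds on the slice through the origin.

*Step 2: inserting $F$.* Let $\xi_1,\dots,\xi_{n_0}$ be an orthonormal basis of $\mathcal Y^\perp\cap\{b=0\}$, and put $a_j=\xi_j^Tz$. In the coordinates $w=Y^Tz$, the slice through $z$ depends only on $a=(a_j)$. The strict inequality from Step 1 persists for small $a$.

Let $\chi$ be a nonzero smooth bump supported on such values of $a$, and put $f_2=\chi(a)F(Y^Tz)$. Then $(f_2,YQ)$ is good.

Put $f_3=f_1+\epsilon f_2$. For small $\epsilon>0$, the matrix $Y^TC(f_3)Y$ has distinct eigenvalues, and it has an eigenvector matrix $Q'$ so close to $Q$ that $(f_2,YQ')$ is good. Fix such an $\epsilon$. Since $f_1$ is constant on slices, $(f_3,YQ')$ is good.

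*Step 3: choosing the active subspace.* Let
$$f_4=\sum_{j=1}^{n_0}\Big(b^{2j}-\frac1{2j+1}\Big)a_j,\qquad f=Mf_4+f_3 .$$
With $b'=v_d$, we have
$$Df_4=\sum_j\Big(b^{2j}-\frac1{2j+1}\Big)\xi_j+\Big(\sum_ja_j\frac{b'^{\,2j}-b^{2j}}{b'-b}\Big)e_d .$$
The $n_0+1$ coefficients are linearly independent polynomials, so $\ker C(f_4)=\mathcal Y$. The mean of $Df_4$ over $(b,b')$ is zero, and $Df_3$ does not depend on $(b,b')$. Consequently
$$C(f)=M^2C(f_4)+C(f_3).$$

Let $M\to\infty$. By the min–max principle, $d-m$ eigenvalues tend to infinity and the other $m$ remain bounded. A unit eigenvector $u$ for one of the bounded eigenvalues $\lambda$ satisfies
$$|C(f_4)u|=O(M^{-2}),\qquad Y^TC(f_3)u=\lambda Y^Tu .$$
The first relation puts $u$ within $O(M^{-2})$ of $\mathcal Y$. The second then shows that every limit point of $Y^TU_2$ is an orthogonal eigenvector matrix of $Y^TC(f_3)Y$. Hence the $m$ smallest eigenvalues are simple for large $M$, and $U_2\to YQ'$ up to the signs and order of its columns.

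Since $\nabla f_4\in\mathcal Y^\perp$, we also have $\sup_\Omega|U_2^T\nabla(Mf_4)|=O(M^{-1})$. It follows that
$$\mathcal V(f,U_2)\to\mathcal V(f_3,YQ'),\qquad\mathcal G(f,U_2)\to\mathcal G(f_3,YQ').$$
Thus $(f,U_2)$ is good for large $M$, which is the required inequality. This strict inequality and the simplicity of the eigenvalues survive small perturbations in $C^1(\overline\Omega)$, so $f$ can be replaced by a polynomial. ∎

**Theorem 4.4.** *Let $z$ be uniform on a $d$-dimensional cube of radius $R$. Let $K_d^{\rm gas}$ be the smallest number such that the GAS method satisfies*
$$\mathrm E[(f-F_{gas})^2]\le K_d^{\rm gas}R^2\sum_{i>d_1}\Gamma(f,u_i)$$
*for all $d_1<d$ and all $f\in L^2$ for which $C(f)$ is finite. Then, as $d\to\infty$,*
$$K_d^{\rm gas}=\Big(\frac{12}{\pi^4}+o(1)\Big)\log d .$$
*The same formula holds if $f$ is restricted to polynomials whose discarded eigenvalues are simple.*

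*Proof.* The upper bound follows from Theorems 3.6 and 3.7. For the lower bound, rescale the cube to $(-1,1)^d$, so that $R^2=d$. In Example 1, take
$$n=\lfloor d/\log^4d\rfloor,\qquad J=\lceil4/\alpha^2\rceil,\qquad T=d-n(J+2)-2,\qquad L=\sqrt T .$$
Then $L^2\sim d$ and $\log n\sim\log d$. For large $d$ we also have $L^2\ge n\log^3n$.

Let $Ww$ consist of $T$ copies of the number $t/L$, one copy of the vector $y$, and $J$ copies of the vector
$$\sqrt{(\alpha^{-2}-1)/J}\;(y-\bar y\mathbf 1).$$
By (4.1), $W$ has orthonormal columns. The entries of the last $J$ blocks lie in $(-1,1)$ whenever $y\in(-1,1)^n$. Therefore $\{w:Ww\in(-1,1)^{n_0}\}$ is exactly the cylinder $S$, where $n_0=T+n(J+1)$ and $n_0+m+1=d$.

By Theorem 4.1, Lemma 4.3 applies with $\kappa=(12/\pi^4-o(1))\,d\log d$. ∎

## 5. Conclusions

For uniform inputs on a convex set, divided differences along chords control the GAS error, even though the rotated coordinates are dependent and the function need not be differentiable. Compared with the AS bound, the worst-case cost is a logarithm of the number of discarded directions. The optimal constant is $(12/\pi^4+o(1))R^2\log m$. Under the convention of Remark 2.1, the bound (2.1) therefore fails on cubes of large dimension, as does every version with $2$ replaced by another absolute constant.

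The lower bounds are asymptotic. The leading term $(12/\pi^4)\log d$ exceeds $2$ only for $d$ above about $10^7$, and our results do not decide whether (2.1) holds in moderate dimensions. The cube example has $d_1=d-o(d)$. We leave open the optimal constant on the cube for fixed $d_1$, and the extension to nonuniform log-concave inputs.

## References

1. D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
2. F. Barthe and B. Klartag, *Spectral gaps, symmetries and log-concave perturbations*, arXiv:1907.01823.
3. M. Bebendorf, *A note on the Poincaré inequality for convex domains*, Z. Anal. Anwend. 22 (2003).
4. L. Berwald, *Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen*, Acta Math. 79 (1947).
5. M. E. Bogovskiĭ, *Solution of the first boundary value problem for the equation of continuity of an incompressible medium*, Soviet Math. Dokl. 20 (1979).
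6. J. Chaker and M. Kassmann, *Nonlocal operators with singular anisotropic kernels*, arXiv:1803.01835.
7. P. G. Constantine, E. Dow and Q. Wang, *Active subspace methods in theory and practice: applications to kriging surfaces*, SIAM J. Sci. Comput. 36 (2014).
8. V. Ferone, C. Nitsch and C. Trombetti, *A remark on optimal weighted Poincaré inequalities for convex domains*, Rend. Lincei Mat. Appl. 23 (2012).
9. R. Holley and D. Stroock, *Logarithmic Sobolev inequalities and stochastic Ising models*, J. Stat. Phys. 46 (1987).
10. B. Klartag, *A Berry–Esseen type inequality for convex bodies with an unconditional basis*, Probab. Theory Related Fields 145 (2009).
11. A. V. Kolesnikov and E. Milman, *Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary*, J. Geom. Anal. 27 (2017).
12. Y. Kook and S. S. Vempala, *Spectral gaps of hit-and-run and coordinate hit-and-run*, arXiv:2608.16878.
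13. J. Moser, *A sharp form of an inequality by N. Trudinger*, Indiana Univ. Math. J. 20 (1971).
14. H. Narayanan, A. Rajaraman and P. Srivastava, *Sampling from convex sets with a cold start using multiscale decompositions*, arXiv:2211.04439.
15. L. E. Payne and H. F. Weinberger, *An optimal Poincaré inequality for convex domains*, Arch. Rational Mech. Anal. 5 (1960).
16. J. Wang, *Poincaré-type inequalities for singular stable-like Dirichlet forms*, arXiv:1508.07443.
17. R. Yue and G. Ökten, *The global active subspace method*, arXiv:2304.14142. Theorem numbers refer to the version stated for general product distributions.
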